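\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[authoryear,round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\var}{\operatorname{var}}
\newcommand{\ESS}{\operatorname{ESS}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hZ}{\widehat{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\rng}[1]{\left\llbracket #1\right\rrbracket}

\begin{document}

\title{Sharp worst-case variance bounds for annealing and adaptive resampling along monotone paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
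Annealed estimators of normalising constants are commonly combined with resampling, triggered when the effective sample size of the $N$ particles falls to $\theta N$ or below. We prove a finite-sample guarantee for this rule that needs neither mixing nor bounded weights. It holds along any fixed monotone path, a class that contains the geometric and arithmetic paths. For every $N$, every schedule and arbitrary invariant kernels, the variance under multinomial, residual or stratified resampling is at most $1/(1-\theta)$ times that of importance sampling with $N$ independent points. The constant is optimal. No constant exists if monotonicity is dropped, or if the effective sample size is defined through a power $p>2$ of the weights. As an application, particles can be discarded while annealing the balance heuristic, without bias and with an explicit variance bound. We also quantify the gain from mixing, for the geometric path without resampling. If the kernels have absolute spectral gap $g$ and the log-weight has variance at most $\sigma^2$ at all inverse temperatures up to $4$, then $T\geq750\sigma^2/g$ equal steps give a relative variance of $\mathcal{O}(\sigma^2/(gT))$ per particle. This rate is optimal when $gT\geq1$.
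\end{abstract}

\section{Introduction}

Normalising constants appear as marginal likelihoods in Bayesian statistics and as partition functions in physics. Importance sampling estimates them without bias, but its variance is large unless the proposal is close to the target. Annealed importance sampling \citep{Jarzynski,Neal} addresses this by moving each point through a sequence of intermediate distributions. Sequential Monte Carlo samplers \citep{DDJ06} also discard points of low weight, usually when the effective sample size drops below a threshold \citep{LiuChen}. Both devices help when the Markov kernels mix well. However, they are mostly applied to targets for which mixing is poor or unknown, and one would like to know how much can then be lost.

This question arises concretely in \citet{MAE}, who anneal the balance heuristic of \citet{VG} with randomly selected proposals. They state that annealing does not increase the variance, and they leave open how bad particles can be discarded without breaking unbiasedness. In their modified annealing procedure each particle keeps its label forever. The kernel on the extended space is therefore reducible, and no result based on its mixing can apply.

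Much of the existing theory is of that kind. Finite-sample bounds have been obtained from mixing conditions, mixing times or spectral gaps \citep{CDG11,Marion,LeFay}. For adaptive resampling, \citet{DDJ12} use bounded potentials to couple the algorithm with one that resamples at deterministic times. \citet{WLH} and \citet{HR} obtain stability from a lower bound on the effective sample size, together with boundedness and mixing-type conditions, and \citet{Syed} compute the variance in a model with independent incremental weights. The closest precedent we know for a guarantee without mixing is \citet[Corollary 2.10]{CDGR}: the asymptotic variance of adaptive multilevel splitting is at most twice that of naive Monte Carlo. There the weights are indicators, so their second moments are determined by their means.

Our main result, Theorem \ref{thm:main}, covers general weights and every sample size. Suppose that all the incremental weights of a fixed path order the states in the same way, and that a standard resampling scheme is applied only when the effective sample size is at most $\theta N$. Then, whatever the invariant kernels, the variance is at most $1/(1-\theta)$ times that of importance sampling. For the customary threshold $N/2$ the factor is two. Earlier analyses exploit the fact that the effective sample size stays large. We use instead that it is small whenever resampling takes place, so that each resampling step removes a fixed fraction of the second moment of the weights. Along a monotone path no later move can undo this reduction, and the noise from successive resampling steps is bounded by a geometric series.

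In Section \ref{sec:resampling} we state this result, show that it is sharp, and apply it to the balance heuristic. In Section \ref{sec:gap} we determine, up to constants, how many annealing steps are needed in the worst case when the kernels have a spectral gap, for the geometric path without resampling. Section \ref{sec:discussion} discusses limitations. Proofs and counterexamples are collected in the appendices.

\section{Annealing with adaptive resampling}\label{sec:resampling}

\subsection{Overview of the algorithm}

Let $\nu$ be a probability measure on a standard Borel space $\cX$, and write $\nu(f)=\int f\,d\nu$ and $\rng{1,n}=\{1,\dots,n\}$. A \emph{path} is given by measurable incremental weights $G_1,\dots,G_T:\cX\to[0,\infty)$. We set $w_0=1$ and
\[
w_t=G_1\cdots G_t,\qquad Z_t=\nu(w_t)\in(0,\infty),\qquad \eta_t(dx)=w_t(x)\nu(dx)/Z_t .
\]
The target is $\pi=\eta_T$, its importance weight is $w=w_T$, and we wish to estimate $Z=Z_T$. Importance sampling with $N$ independent draws from $\nu$ has variance $\var_\nu(w)/N=Z^2\chi^2(\pi\|\nu)/N$, where $\chi^2(\pi\|\nu)=\var_\nu(d\pi/d\nu)$.

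Algorithm \ref{alg:main} uses Markov kernels $\cK_1,\dots,\cK_{T-1}$, fixed in advance, such that $\cK_t$ leaves $\eta_t$ invariant. To cover multiple importance sampling, we let the particles start from laws $\nu_1,\dots,\nu_N$ whose average is $\nu$. Let $\cF_t$ be the $\sigma$-field generated by the run up to the computation of $W_t^{1:N}$. The decision to resample at time $t$ is $\cF_t$-measurable. If there is no resampling, the output is the annealed importance sampling estimator, denoted by $\hZ_{AIS}$.

\begin{algorithm}[ht]
\caption{Annealing with adaptive resampling}\label{alg:main}
Draw $X_0^n\sim\nu_n$ independently and set $\check W_0^n=1$, for $n\in\rng{1,N}$\;
\For{$t\in\rng{1,T}$}{
Compute $W_t^n=\check W_{t-1}^nG_t(X_{t-1}^n)$ and $\hZ_t=N^{-1}\sum_nW_t^n$\;
\If{$t<T$}{
\eIf{the rule calls for resampling}{draw ancestors $A_t^{1:N}$ and set $\check W_t^n=\hZ_t$\;}{set $A_t^n=n$ and $\check W_t^n=W_t^n$\;}
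Draw $X_t^n\sim\cK_t(X_{t-1}^{A_t^n},\cdot)$ independently\;}}
Output $\hZ=\hZ_T$.
\end{algorithm}

When $\hZ_t>0$, let $\bar W_t^n=W_t^n/\sum_mW_t^m$. Following \citet{HR}, define for $p>1$
\[
\ESS_p(W_t)=\Big\{\sum_{n=1}^N(\bar W_t^n)^p\Big\}^{-1/(p-1)},
\]
so that $\ESS_2$ is the usual effective sample size. Fix $\theta\in(0,1)$. We use the following conditions.
\begin{itemize}
\item[(A1)] The path is \emph{monotone}: there is a function $V:\cX\to\mathbb{R}$ such that every $G_t$ is a non-decreasing function of $V$.
\item[(A2)] Resampling occurs at time $t$ only if $\hZ_t>0$ and $\ESS_p(W_t)\leq\theta N$.
\item[(A3)] At a resampling time $t$, and for every $f:\rng{1,N}\to\mathbb{R}$, the average $N^{-1}\sum_nf(A_t^n)$ has conditional mean $\bar f=\sum_n\bar W_t^nf(n)$ and conditional variance at most $N^{-1}\sum_n\bar W_t^n\{f(n)-\bar f\}^2$, given $\cF_t$.
\end{itemize}
For any schedule $0=\gamma_0<\dots<\gamma_T=1$, the geometric path $w_t=w^{\gamma_t}$ and the arithmetic path $w_t=1-\gamma_t+\gamma_tw$ satisfy (A1) with $V=w$. Condition (A3) holds for multinomial, residual and stratified resampling \citep{DCM}. The next example shows why a restriction such as (A2) is needed.

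\begin{example}[Running example]
Let $\nu$ be standard Gaussian and $w(x)=e^{\sigma x}$, so that $\chi^2(\pi\|\nu)=e^{\sigma^2}-1$. Take $\nu_n=\nu$, the geometric path with $\gamma_t=t/T$, kernels that do not move, and multinomial resampling at every step. Let $T\to\infty$ with $N$ fixed. Given the initial points, the resampling probabilities are within $\mathcal{O}(1/T)$ of uniform. After a number of steps that is bounded in probability, all the particles descend from one initial point, whose index is asymptotically uniform. Hence $\hZ$ converges in law to $w(X)$ with $X\sim\nu$, and Fatou's lemma gives $\liminf_T\var(\hZ/Z)\geq e^{\sigma^2}-1$. The whole factor $1/N$ has been lost.
\end{example}

\subsection{Variance bounds for arbitrary kernels}

Let $R$ be the total number of resampling steps. The following inequality is the basis of our analysis, and its proof can be found in Appendix 1.

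\begin{lemma}\label{lem:key}
Assume (A1)--(A3) with some $p>1$. Then $E(\hZ)=Z$ and
\[
E\Big\{\theta^{-(p-1)R}\,\frac1N\sum_{n=1}^N(W_T^n)^p\Big\}\leq\nu(w^p).
\]
\end{lemma}

Thus the final weights have a $p$th moment no larger than that of the plain importance weight, even after being multiplied by $\theta^{-(p-1)/p}$ for each resampling step. The proof adapts the classical stop-loss bound for sums of comonotone variables \citep{MN,Dhaene} to a sequence of weighted measures. We now state the main result, which is also proved in Appendix 1.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). The following hold for all $N$ and $T$ and all invariant kernels.
\begin{itemize}
\item[(a)] If $p=2$ and $\nu(w^2)<\infty$, then
\[
\var(\hZ)\leq\var(\hZ_{AIS})+\frac{\theta}{1-\theta}\,\frac{\var_\nu(w)}{N}\leq\frac1{1-\theta}\,\frac{\var_\nu(w)}{N}.
\]
\item[(b)] In the setting of (a), let $f:\cX\to[0,1]$ be measurable and let $\widehat\pi(f)=\sum_n\bar W_T^nf(X_{T-1}^n)$, with $\widehat\pi(f)=0$ if $\hZ=0$. Then
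\[
E\big[\{\widehat\pi(f)-\pi(f)\}^2\big]\leq\frac{4\{1+\chi^2(\pi\|\nu)\}}{(1-\theta)N}.
\]
\item[(c)] If $1<p\leq2$, $\nu(w^p)<\infty$ and resampling is multinomial, then
\[
E|\hZ-Z|^p\leq\frac{8}{1-\theta^{p-1}}\,\frac{\nu(w^p)}{N^{p-1}}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
Part (b) has the form of the importance sampling bound of \citet{Agapiou}, and part (c) allows weights of infinite variance. Lemma \ref{lem:key} also limits the number of resampling steps. Since $\hZ^2\leq N^{-1}\sum_n(W_T^n)^2$, Markov's inequality with $p=2$ gives $P(R\geq k,\ \hZ\geq Z/2)\leq4\theta^k\{1+\chi^2(\pi\|\nu)\}$.
\end{remark}

The next result shows that the constant in part (a) is optimal, and that neither monotonicity nor the restriction on $p$ can be removed. Its proof is in Appendix 1.

\begin{theorem}\label{thm:sharp}
Fix $\theta\in(0,1)$. Consider finite spaces, $\nu_n=\nu$, kernels that do not move, and multinomial resampling performed exactly when $\ESS_p\leq\theta N$. When $\var_\nu(w)>0$, let $\varrho=N\var(\hZ)/\var_\nu(w)$.
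\begin{itemize}
\item[(a)] If $p=2$, the supremum of $\varrho$ over $N$, $\nu$ and geometric paths equals $1/(1-\theta)$.
\item[(b)] If $2<p<\infty$, the supremum of $\varrho$ over $N$, $\nu$ and monotone paths is infinite.
\item[(c)] If $p=2$, there is a non-monotone path with $\var_\nu(w)=0$ and $\lim_NN\var(\hZ)>0$.
\end{itemize}
\end{theorem}

\begin{remark}
Since $\ESS_p$ is non-increasing in $p$, a rule satisfying (A2) for some $p<2$ satisfies it for $p=2$. Hence the rule based on $\ESS_p$ loses at most a constant factor in variance, uniformly over monotone paths and kernels, if and only if $p\leq2$. Among these criteria, the usual effective sample size is the one most readily triggered.
\end{remark}

\subsection{Discarding particles in the balance heuristic}

We now take the setting of \citet{MAE}. The target has density $\tilde\pi/Z$, and $q_1,\dots,q_K$ are proposal densities that are positive wherever $\tilde\pi$ is. The labels $L_1,\dots,L_N$ are independent with law $\alpha$, and $X_n\mid L_n\sim q_{L_n}$. With $\psi_N=N^{-1}\sum_mq_{L_m}$ and $\psi=\sum_l\alpha(l)q_l$, the balance heuristic and Rao-Blackwellized estimators are
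\[
\hZ_{BH}=\frac1N\sum_{n=1}^N\frac{\tilde\pi(X_n)}{\psi_N(X_n)},\qquad
\hZ_{RB}=\frac1N\sum_{n=1}^N\frac{\tilde\pi(X_n)}{\psi(X_n)}.
\]
Conditionally on the labels, run Algorithm \ref{alg:main} on $\rng{1,N}\times\cX$ with
\begin{equation}\label{eq:bh}
\nu_n=\delta_n\otimes q_{L_n},\qquad w_t(n,x)=\{\tilde\pi(x)/\psi_N(x)\}^{\gamma_t}.
\end{equation}
The kernel $\cK_t$ keeps the index $n$ and moves $x$ by any kernel that is invariant for the density proportional to $q_{L_n}(x)w_t(n,x)$. Without resampling, this is the modified annealed importance sampling of \citet[Algorithm 2]{MAE} under their purely-geometric scheme. With resampling, each offspring inherits the index of its parent, while $\psi_N$ retains all the original labels, including those of discarded particles. Once $\psi_N$ is frozen in this way, unbiasedness is a standard property of particle methods. The new content of the following result, proved in Appendix 1, is the variance bound.

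\begin{proposition}\label{prop:bh}
Assume (A2) with $p=2$ and (A3). The procedure above is unbiased and
\[
\var(\hZ)\leq\var(\hZ_{BH})+\frac{\theta}{1-\theta}\,v_N,\qquad v_N=\frac{Z^2}{N}E\{\chi^2(\pi\|\psi_N)\}.
\]
Without resampling, $\var(\hZ)\leq\var(\hZ_{BH})\leq v_N$. If $0<C_-\leq q_l\leq C_+<\infty$ for all $l$, then
\begin{equation}\label{eq:vN}
v_N\leq\var(\hZ_{RB})+\frac{C_+}{C_-N}\Big\{\var(\hZ_{RB})+\frac{Z^2}{N}\Big\}.
\end{equation}
\end{proposition}

\begin{remark}
\citet{MAE} also propose a semi-geometric scheme, and a standard procedure in which the index is summed out. The corresponding paths need not be monotone, and Appendix 2 shows that both can increase the variance of the balance heuristic. For the semi-geometric scheme the loss can be a factor of order $N$, even with exact sampling at the intermediate step.
\end{remark}

\section{Kernels with a spectral gap}\label{sec:gap}

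\subsection{Motivation}

So far we have bounded what can be lost. We now ask what is gained when the kernels mix, for the geometric path without resampling. We say that an $\eta$-invariant kernel $\cK$ has \emph{absolute spectral gap} $g\in(0,1]$ if $\|\cK h\|_{L^2(\eta)}\leq(1-g)\|h\|_{L^2(\eta)}$ whenever $\eta(h)=0$. Reversibility is not required.

If the log-weight has variance $\sigma^2$ along the path, the independent-sampling calculation of \citet{Neal} suggests a relative variance of order $\sigma^2/(gT)$. The obstacle to a proof is that multiplication by an unbounded weight is not a bounded operator on $L^2$. The estimates of \citet{EM} and \citet{Schweizer} for Feynman--Kac propagators therefore supplement the gap with conditions such as bounded increments or hypercontractivity. Other quantitative results concern Langevin dynamics \citep{ARW,GTC,Agarwal}, and asymptotic normality for dense schedules is studied in \citet{Dense}. Below, the gap is the only assumption on the kernels.

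\subsection{Comparison with occasional exact sampling}

In $L^2$ it is classical to compare a kernel with a mixture of the identity and exact sampling \citep{LP}. We need a related decomposition in a range of $L^r$ spaces. The proof can be found in Appendix 1.

\begin{lemma}\label{lem:split}
Let $\cK$ be $\eta$-invariant with absolute spectral gap $g$, and let $\epsilon=g/30$. The operator $\tilde\cK$ defined by $\cK f=\epsilon\,\eta(f)+(1-\epsilon)\tilde\cK f$ is a contraction on $L^r(\eta)$ for every $r\in[4/3,4]$.
\end{lemma}

A \emph{random partition of rate $\epsilon$} is the sequence $0=s_0<\dots<s_m=T$ obtained by retaining each of $1,\dots,T-1$ independently with probability $\epsilon$. Let $D_r(\eta'\|\eta)=(r-1)^{-1}\log\eta\{(d\eta'/d\eta)^r\}$ be the R\'enyi divergence. Let $\Lambda(\gamma)=\log\nu(w^\gamma)$, so that $\Lambda''(\gamma)$ is the variance of $\log w$ at inverse temperature $\gamma$. The next result is proved in Appendix 1.

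\begin{theorem}\label{thm:gap}
Consider a geometric path with $w>0$ and $\nu(w^4)<\infty$, and suppose that every $\cK_t$ has absolute spectral gap $g$. Let $W$ be the final weight of one particle started from $\nu$, without resampling.
\begin{itemize}
\item[(a)] For every schedule, and with a random partition of rate $g/30$,
\[
E\{(W/Z)^2\}\leq E\exp\Big\{\frac54\sum_{i=1}^mD_4(\eta_{s_i}\|\eta_{s_{i-1}})\Big\}.
\]
\item[(b)] If $\gamma_t=t/T$, $\Lambda''\leq\sigma^2$ on $(0,4)$ and $gT\geq750\sigma^2$, then
\[
\var(W/Z)\leq\frac{325\,\sigma^2}{gT}.
\]
\end{itemize}
\end{theorem}

\begin{example}[Running example continued]
The kernel $\cK_t(x,\cdot)=(1-g)\delta_x+g\eta_t$ has absolute spectral gap $g$. Conditioning on the times of the exact draws, which form a random partition of rate $g$, gives
\[
E\{(W/Z)^2\}=E\exp\Big\{\sum_{i=1}^mD_2(\eta_{s_i}\|\eta_{s_{i-1}})\Big\}.
\]
In the Gaussian example $\Lambda''\equiv\sigma^2$, and the sum equals $\sigma^2\sum_i(\gamma_{s_i}-\gamma_{s_{i-1}})^2\geq\sigma^2/m$. Since $E(m)\leq1+gT$, Jensen's inequality yields
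\[
\var(W/Z)\geq\exp\{\sigma^2/(1+gT)\}-1
\]
for every schedule. The rate in part (b) is therefore optimal when $gT\geq1$. Moreover, $T$ must be at least of order $\sigma^2/g$ for the relative variance to remain bounded as $\sigma$ grows.
\end{example}

\begin{remark}
In the setting of \eqref{eq:bh} without resampling, the particles are independent given the labels. If the hypotheses of part (b) hold with each $\nu_n$ in place of $\nu$, then
\[
\var(\hZ/Z\mid L_{1:N})\leq\frac{325\,\sigma^2}{gT}\sum_{n=1}^N\xi_n^2,\qquad\xi_n=\pi\Big(\frac{q_{L_n}}{N\psi_N}\Big),\qquad\sum_n\xi_n=1.
\]
Only the gaps for the pieces of the target assigned to each proposal enter this bound. No kernel has to mix over the whole of $\pi$.
\end{remark}

\section{Discussion}\label{sec:discussion}

Along a monotone path, poor kernels and the usual resampling rule together cost at most a factor $1/(1-\theta)$ in variance. The comparison is with importance sampling at the same number of particles. It does not count the cost of the moves, and the reference variance can itself be exponentially large in the dimension. Such dependence is unavoidable for a bound that covers kernels that do not move. The results also give a reason to prefer the purely-geometric scheme when annealing the balance heuristic.

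Several cases are not covered. The path and the kernels are fixed in advance, and the kernels are applied whether or not resampling occurs. Samplers that choose temperatures or moves from the current particles are in general biased, and need a different argument. Systematic resampling can violate (A3). Finally, Theorem \ref{thm:gap} does not include resampling, and its constants have not been optimised. It would be interesting to find one bound for the adaptive algorithm that contains both Theorem \ref{thm:main} and Theorem \ref{thm:gap}.

\appendix

\section*{Appendix 1: Proofs}

We write $y_+=\max(y,0)$ and use the convention $0\cdot\infty=0$. When $\hZ_t>0$, we let $\widehat\eta_t=\sum_n\bar W_t^n\delta_{X_{t-1}^n}$.

\subsection*{Proof of Lemma \ref{lem:key}}
\begin{proof}
We first check the standard identity
\begin{equation}\label{eq:proper}
E\Big\{\frac1N\sum_n\check W_t^nf(X_t^n)\Big\}=\nu(w_tf),\qquad f\geq0,\quad0\leq t<T.
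\end{equation}
It holds at $t=0$. Suppose that it holds at $t-1$. Conditioning on $\cF_t$ and using (A3), the left-hand side at time $t$ equals
\[
E\Big\{\frac1N\sum_nW_t^n\,\cK_tf(X_{t-1}^n)\Big\}=\nu(w_t\,\cK_tf)=\nu(w_tf),
\]
where the last step uses invariance. Taking $t=T-1$ and $f=G_T$ gives $E(\hZ)=Z$.

Let $a=p-1$, let $R_t$ be the number of resampling steps at times up to and including $t$, and set $\check W_T^n=W_T^n$. Define $S_t^n=(\theta^{-R_t}\check W_t^n)^a$. We prove by induction that
\begin{equation}\label{eq:hinge}
E\Big\{\frac1N\sum_n\check W_t^n(S_t^n-k)_+\Big\}\leq\nu\{w_t(w_t^a-k)_+\}\qquad\text{for all }k\geq0.
\end{equation}
The lemma is the case $t=T$, $k=0$. At $t=0$ there is equality. Assume \eqref{eq:hinge} at time $t-1$.

\emph{Step 1: replacing $k$ by a function.} Let $\kappa:\cX\to[0,\infty]$ be measurable and a non-increasing function of $V$. We claim that
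\begin{equation}\label{eq:kappa}
E\Big[\frac1N\sum_n\check W_{t-1}^n\{S_{t-1}^n-\kappa(X_{t-1}^n)\}_+\Big]\leq\nu\{w_{t-1}(w_{t-1}^a-\kappa)_+\}.
\end{equation}
This is trivial if $\kappa\equiv\infty$, so assume otherwise. By (A1), $h=w_{t-1}^a$ is a non-decreasing function of $V$. For all $x$ and $y$,
\[
\min\{h(y),\kappa(y)\}\leq\max\{h(x),\kappa(x)\},
\]
because $h(y)\leq h(x)$ if $V(y)\leq V(x)$, and $\kappa(y)\leq\kappa(x)$ otherwise. Hence $c=\sup_y\min\{h(y),\kappa(y)\}$ is finite, non-negative, and lies between $h(x)$ and $\kappa(x)$ for every $x$. It follows that
\[
(h-\kappa)_+=(h-c)_++(c-\kappa)_+ .
\]
On the other hand, $(s-\kappa)_+\leq(s-c)_++(c-\kappa)_+$ for every $s$. Insert this bound in the left-hand side of \eqref{eq:kappa}, and apply the induction hypothesis to the first term and \eqref{eq:proper} to the second. The result is at most $\nu\{w_{t-1}(h-c)_+\}+\nu\{w_{t-1}(c-\kappa)_+\}$, which is the right-hand side of \eqref{eq:kappa}.

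\emph{Step 2: reweighting.} Fix $k\geq0$. For $u>0$, let $\kappa_u(x)=kG_t(x)^{-a}$ if $G_t(x)^p>u$, and $\kappa_u(x)=\infty$ otherwise. Each $\kappa_u$ is a non-increasing function of $V$, and
\[
G_t(x)\{sG_t(x)^a-k\}_+=\int_0^\infty\{s-\kappa_u(x)\}_+\,du,\qquad s\geq0.
\]
Put $U_t^n=S_{t-1}^nG_t(X_{t-1}^n)^a=(\theta^{-R_{t-1}}W_t^n)^a$. Integrating \eqref{eq:kappa} with $\kappa=\kappa_u$ over $u$ gives
\begin{equation}\label{eq:reweighted}
E\Big\{\frac1N\sum_nW_t^n(U_t^n-k)_+\Big\}\leq\nu\{w_t(w_t^a-k)_+\}.
\end{equation}

\emph{Step 3: resampling.} If there is no resampling at time $t$, then $\check W_t^n=W_t^n$ and $S_t^n=U_t^n$. Otherwise $R_t=R_{t-1}+1$, and (A2) gives
\[
\sum_m\bar W_t^mU_t^m=\Big\{\theta^{-R_{t-1}}\frac{N\hZ_t}{\ESS_p(W_t)}\Big\}^a\geq(\theta^{-R_t}\hZ_t)^a=S_t^n\qquad\text{for every }n.
\]
By Jensen's inequality,
\[
\frac1N\sum_nW_t^n(U_t^n-k)_+\geq\hZ_t\Big(\sum_m\bar W_t^mU_t^m-k\Big)_+\geq\frac1N\sum_n\check W_t^n(S_t^n-k)_+ .
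\]
In both cases the random variable in \eqref{eq:hinge} is at most the one in \eqref{eq:reweighted}, which completes the induction.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}
\begin{proof}
Let $H_T=J_T=1$, and for $1\leq t<T$ let $H_t=\cK_t(G_{t+1}H_{t+1})$ and $J_t=\cK_t(G_{t+1}^2J_{t+1})$. Take $\cF_0$ trivial. By (A3) and Lemma \ref{lem:key}, the process
\[
M_0=Z,\qquad M_t=\frac1N\sum_nW_t^nH_t(X_{t-1}^n)
\]
is an $(\cF_t)$-martingale with $M_T=\hZ$, under any resampling rule satisfying (A2). Let $\tau_0=0$, and let $\tau_k$ be the time of the $k$th resampling step, or $T$ if there is none. Then $\hZ-Z$ is the finite sum of the martingale differences $\Delta_k=M_{\tau_{k+1}}-M_{\tau_k}$, $k\geq0$.

Let $E_k$ and $\var_k$ refer to the algorithm that follows the given rule until it has resampled $k$ times and never resamples again. For this algorithm, read $\tau_{k+1}$ as the next time at which the original rule would call for resampling, or $T$ if there is none. The histories of the two algorithms up to $\tau_{k+1}$ have the same law. Optional stopping and Jensen's inequality therefore give
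\begin{equation}\label{eq:Delta}
E|\Delta_k|^p\leq E_k\big(|\hZ-M_{\tau_k}|^p\,\ind_{B_k}\big),\qquad B_k=\{\tau_k<T\}.
\end{equation}
The truncated rule satisfies (A2), and it has $R=k$ on $B_k$. With $Q=N^{-1}\sum_n(W_T^n)^p$, Lemma \ref{lem:key} gives
\begin{equation}\label{eq:budget}
\theta^{-(p-1)k}E_k(Q\ind_{B_k})+E_k(Q\ind_{B_k^c})\leq\nu(w^p).
\end{equation}

(a) Since $\hZ^2\leq Q$, all the martingales are square integrable by Lemma \ref{lem:key}, and $\var(\hZ)=\sum_kE(\Delta_k^2)$. For $k=0$ the particles of the truncated algorithm are independent, and their mean weights average to $Z$. Thus
\[
E(\Delta_0^2)\leq\var(\hZ_{AIS})=\frac1N\Big\{E_0(Q)-\frac1N\sum_n(E_0W_T^n)^2\Big\}\leq\frac{\var_\nu(w)}N .
\]

Now let $k\geq1$, and consider the truncated algorithm on the event $\{\tau_k=t\}$ with $t<T$. Given $\cF_t$ and the ancestors, the final weights are independent. Their first and second moments are $\hZ_tH_t$ and $\hZ_t^2J_t$, evaluated at the positions of the ancestors. These are almost surely finite by \eqref{eq:budget}. The law of total variance and (A3) give
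\begin{equation}\label{eq:condvar}
\var_k(\hZ\mid\cF_t)\leq\frac{\hZ_t^2}{N}\big\{\var_{\widehat\eta_t}(H_t)+\widehat\eta_t(J_t-H_t^2)\big\}=\frac1N\big\{E_k(Q\mid\cF_t)-M_t^2\big\}.
\end{equation}
Write $b_k=E_k(Q\ind_{B_k})$ and $m_k=E_k(M_{\tau_k}^2\ind_{B_k})$. By \eqref{eq:Delta} and \eqref{eq:condvar}, $E(\Delta_k^2)\leq(b_k-m_k)/N$.

On $B_k^c$ we have $Q\geq\hZ^2=M_{\tau_k}^2$. Since $E_k(M_{\tau_k}^2)\geq Z^2$, it follows that $E_k(Q\ind_{B_k^c})\geq Z^2-m_k$. Substituting in \eqref{eq:budget},
\[
b_k\leq\theta^k\{\var_\nu(w)+m_k\}\leq\theta^k\var_\nu(w)+m_k .
\]
Hence $E(\Delta_k^2)\leq\theta^k\var_\nu(w)/N$, and summing over $k$ proves (a).

(b) For $|h|\leq1$ let $\hZ(h)=N^{-1}\sum_nW_T^nh(X_{T-1}^n)$, which has mean $Z\pi(h)$ by \eqref{eq:proper}. Repeat the argument leading to \eqref{eq:Delta} and \eqref{eq:condvar} with $H_T=h$ and $J_T=h^2$, using $h^2\leq1$ and dropping the subtracted squares. For every $k\geq0$, the $k$th martingale difference then has second moment at most $E_k(Q\ind_{B_k})/N\leq\theta^k\nu(w^2)/N$. Therefore
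\[
\var\{\hZ(h)/Z\}\leq\frac{1+\chi^2(\pi\|\nu)}{(1-\theta)N}.
\]
Next,
\[
\widehat\pi(f)-\pi(f)=\hZ\{f-\pi(f)\}/Z+\{\widehat\pi(f)-\pi(f)\}(1-\hZ/Z),
\]
and $|\widehat\pi(f)-\pi(f)|\leq1$. Apply Minkowski's inequality and the variance bound with $h=f-\pi(f)$ and $h=1$.

(c) For martingale differences $Y_j$ and $1\leq p\leq2$, the inequality of \citet{vBE} states that $E|\sum_jY_j|^p\leq2\sum_jE|Y_j|^p$. Also, $E|Y-EY|^p\leq E(Y^p)+(EY)^p\leq2E(Y^p)$ for $Y\geq0$. Under multinomial resampling, the final weights of the $k$th truncated algorithm are independent given $\cF_{\tau_k}$, on the event $B_k$. These facts, \eqref{eq:Delta} and \eqref{eq:budget} give
\[
E|\Delta_k|^p\leq4N^{1-p}E_k(Q\ind_{B_k})\leq4N^{1-p}\theta^{(p-1)k}\nu(w^p).
\]
A second application of the von Bahr--Esseen inequality, now to the $\Delta_k$, completes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:sharp}}
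\begin{proof}
Let $e_t=\{\eta_{t-1}(G_t)^p/\eta_{t-1}(G_t^p)\}^{1/(p-1)}$. Since the kernels do not move, $H_t=G_{t+1}\cdots G_T$, and we set $H_0=w$. We first show that, if $e_t<\theta$ for all $1\leq t<T$, then
\begin{equation}\label{eq:limit}
\lim_{N\to\infty}N\var(\hZ)=\sum_{t=0}^{T-1}Z_t^2\var_{\eta_t}(H_t)=Z^2\sum_{t=0}^{T-1}\chi^2(\pi\|\eta_t).
\end{equation}
After time $1$ the martingale $M_t$ changes only through resampling, so
\[
N\var(\hZ)=\var_\nu(w)+\sum_{t=1}^{T-1}E\big\{\ind(\text{resampling at }t)\,\hZ_t^2\var_{\widehat\eta_t}(H_t)\big\}.
\]
Induction on $t$ and the law of large numbers show that $\hZ_t\to Z_t$, $\widehat\eta_t\to\eta_t$ and $\ESS_p(W_t)/N\to e_t$ in probability. In particular, resampling occurs at time $t$ with probability tending to one. The space is finite, so bounded convergence gives \eqref{eq:limit}.

(a) The upper bound is Theorem \ref{thm:main}. For the lower bound, take $0<\vartheta<\theta$, $\cX=\{0,\dots,T\}$ and $\nu(x\geq t)=\vartheta^t$. For the path $G_t=\ind(x\geq t)$ we have $e_t=\vartheta$ and $\chi^2(\pi\|\eta_t)=\vartheta^{t-T}-1$. Hence
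\begin{equation}\label{eq:ratio}
\lim_{N\to\infty}\varrho=\sum_{t=0}^{T-1}\frac{\vartheta^{t-T}-1}{\vartheta^{-T}-1}.
\end{equation}
This path is a limit of geometric ones. Indeed, let $w(x)=\exp\{-\lambda^{2(T-x)-1}\}$ and $\gamma_t=\lambda^{-2(T-t)}$ for $t\geq1$. Then $w(x)^{\gamma_t-\gamma_{t-1}}\to\ind(x\geq t)$ as $\lambda\to\infty$. The quantities $e_t$ and $Z_t^2\var_{\eta_t}(H_t)$ are continuous functions of $G_{1:T}$ near the limit, so geometric paths give values of $\varrho$ arbitrarily close to \eqref{eq:ratio}. Finally, \eqref{eq:ratio} tends to $1/(1-\vartheta)$ as $T\to\infty$, and we let $\vartheta\uparrow\theta$.

(b) Fix $T$ and $r\in(1/p,1/2)$. On $\cX=\{-1,0,\dots,T-1\}$, let $\nu(x\geq0)=1/2$ and $\nu(x\geq t)=a_t$, where $1/2>a_1>\dots>a_{T-1}>0$. Consider the monotone path
\[
G_t=1+a_t^{-r}\ind(x\geq t)\quad(1\leq t<T),\qquad G_T=\ind(x\geq0).
\]
For $t<T$, the quantities $e_t$ and $\nu\{(w_t-w_{t-1})^2\}$ depend only on $a_1,\dots,a_t$. On $\{x\geq t\}$, the function $w_{t-1}$ equals a constant $c\geq1$ determined by $a_1,\dots,a_{t-1}$. As $a_t\to0$ with these fixed,
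\[
\nu\{(w_t-w_{t-1})^2\}=c^2a_t^{1-2r}\to0,\qquad\eta_{t-1}(G_t)\to1,\qquad\eta_{t-1}(G_t^p)\geq\frac{c\,a_t^{1-rp}}{Z_{t-1}}\to\infty .
\]
Choosing the $a_t$ successively, we can make $e_t<\theta$ and make $w_t$ arbitrarily close to $1$ in $L^2(\nu)$, for every $t<T$. Then $w$ is close to $\ind(x\geq0)$ in $L^2(\nu)$, so $\chi^2(\pi\|\nu)$ is close to $1$. Since $\pi$ is supported on $\{x\geq0\}$, the Cauchy--Schwarz inequality gives $\chi^2(\pi\|\eta_t)\geq1/\eta_t(x\geq0)-1$, and this lower bound is also close to $1$. By \eqref{eq:limit}, the supremum of $\varrho$ is at least $T$, which is arbitrary.

(c) Take $\cX=\{0,1\}$, $\nu(\{1\})=\theta/2$, $T=2$, $G_1(1)=1$, $G_1(0)=\delta$ and $G_2=1/G_1$. For small $\delta>0$ we have $e_1<\theta$. Here $w\equiv1$ and $\pi=\nu\neq\eta_1$, so the limit in \eqref{eq:limit} is positive.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:bh}}
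\begin{proof}
Condition on the labels. The path \eqref{eq:bh} is geometric, with $\nu(w)=Z$ and $\var_\nu(w)=Z^2\chi^2(\pi\|\psi_N)$. The estimators $\hZ$, $\hZ_{AIS}$ and $\hZ_{BH}$ all have conditional mean $Z$. Their variances are therefore the means of their conditional variances.

Since $\cK_t$ preserves the index, it leaves each measure $w_t\nu_n$ invariant. Without resampling, we may thus apply Lemma \ref{lem:key} to particle $n$ alone, with $\nu_n$ in place of $\nu$. Its weight has mean $\nu_n(w)$ and second moment at most $\nu_n(w^2)$. By independence,
\[
\var(\hZ_{AIS}\mid L_{1:N})\leq\frac1{N^2}\sum_n\var_{\nu_n}(w)=\var(\hZ_{BH}\mid L_{1:N})\leq\frac{\var_\nu(w)}N .
\]
Combining this with Theorem \ref{thm:main}(a) and averaging over the labels proves the first two claims. The conditional bound is trivial when $\var_\nu(w)=\infty$.

For \eqref{eq:vN}, fix $x$. We have $E\{\psi_N(x)\}=\psi(x)$ and $\var\{\psi_N(x)\}\leq C_+\psi(x)/N$, so
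\[
E\Big\{\frac{\psi(x)}{\psi_N(x)}\Big\}=1+E\Big[\frac{\{\psi_N(x)-\psi(x)\}^2}{\psi(x)\psi_N(x)}\Big]\leq1+\frac{C_+}{C_-N}.
\]
Multiply by $\tilde\pi(x)^2/\psi(x)$, integrate, and use $\var(\hZ_{RB})=Z^2\chi^2(\pi\|\psi)/N$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:split}}
\begin{proof}
For real $a$ and $b$, let
\[
B(a,b)=a^4-b^4-4b^3(a-b)=(a-b)^2(a^2+2ab+3b^2).
\]
Then
\begin{equation}\label{eq:bregman}
\tfrac34(a|a|-b|b|)^2\leq B(a,b)\leq4(a|a|-b|b|)^2 .
\end{equation}
If $ab\geq0$, this follows from $(a+b)^2\leq a^2+2ab+3b^2\leq3(a+b)^2$. If $ab<0$, then $B(a,b)=a^4+4|a||b|^3+3b^4$ and $(a|a|-b|b|)^2=(a^2+b^2)^2$. The two bounds then follow from $a^4+3b^4-\frac34(a^2+b^2)^2=\frac14(a^2-3b^2)^2$ and from $4|a||b|^3\leq4a^2b^2+b^4$.

Take a real $f\in L^4(\eta)$ with mean $\mu$, and write $\mathcal{E}(f)=\eta(f^4)-\mu^4$. For every $b$,
\[
\eta\{B(f,b)\}=\mathcal{E}(f)+B(\mu,b)\geq\mathcal{E}(f).
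\]
Let $F=f|f|$. Choosing $b$ with $b|b|=\eta(F)$, the upper bound in \eqref{eq:bregman} gives $\mathcal{E}(f)\leq4\var_\eta(F)$. Now let $X\sim\eta$ and $Y\sim\cK(X,\cdot)$. The lower bound in \eqref{eq:bregman} gives
\begin{align*}
\mathcal{E}(f)-\mathcal{E}(\cK f)&=E\big[B\{f(Y),\cK f(X)\}\big]\geq\tfrac34E\big[\var\{F(Y)\mid X\}\big]\\
&=\tfrac34\{\var_\eta(F)-\var_\eta(\cK F)\}\geq\tfrac34\,g\var_\eta(F)\geq\tfrac3{16}\,g\,\mathcal{E}(f).
\end{align*}

The function $\varphi(u)=B(\mu+u,\mu)=u^2(u^2+4\mu u+6\mu^2)$ satisfies
\[
5\varphi(u)-u\varphi'(u)=u^2(u^2+8\mu u+18\mu^2)\geq0 .
\]
Hence $\varphi(su)\leq s^5\varphi(u)$ for $s\geq1$. Since $\tilde\cK f=\mu+(\cK f-\mu)/(1-\epsilon)$ has mean $\mu$,
\[
\mathcal{E}(\tilde\cK f)\leq(1-\epsilon)^{-5}\mathcal{E}(\cK f)\leq\frac{1-3g/16}{1-g/6}\,\mathcal{E}(f)\leq\mathcal{E}(f).
\]
Thus $\tilde\cK$ is a contraction on $L^4(\eta)$. The time reversal of $\cK$ is an $\eta$-invariant kernel with the same gap, so the adjoint of $\tilde\cK$ is also a contraction on $L^4(\eta)$. By duality, $\tilde\cK$ is a contraction on $L^{4/3}(\eta)$. A real operator on $L^r$ has the same norm as its complexification, so the Riesz--Thorin theorem covers the intermediate exponents.
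\end{proof}

\subsection*{Proof of Theorem \ref{thm:gap}}
\begin{proof}
(a) With each operator acting on everything to its right, define for $0\leq s<t\leq T$
\[
c_{s,t}=(Z_s/Z_t)^2\,\eta_s\big(G_{s+1}^2\tilde\cK_{s+1}G_{s+2}^2\cdots\tilde\cK_{t-1}G_t^2\big).
\]
We claim that
\begin{equation}\label{eq:block}
|c_{s,t}|\leq\exp\{\tfrac54D_4(\eta_t\|\eta_s)\}.
\end{equation}
Let $\ell=\gamma_t-\gamma_s$ and $u=\gamma_s+4\ell\leq4$. For $s\leq j\leq t$, define
\[
\frac1{r_j}=\frac{2(\gamma_t-\gamma_j)+\ell}{u-\gamma_j},\qquad\|f\|_{(j)}=\big\|w^{\gamma_j/r_j}f\big\|_{L^{r_j}(\nu)}.
\]
The exponents increase strictly from $r_s=4/3$ to $r_t=3$. The norm $\|\cdot\|_{(j)}$ is a multiple of the norm of $L^{r_j}(\eta_j)$, so $\tilde\cK_j$ does not increase it, by Lemma \ref{lem:split}. The definition of $r_j$ gives
\[
\frac{\gamma_{j-1}}{r_{j-1}}+2(\gamma_j-\gamma_{j-1})=\frac{\gamma_j}{r_j}+u\Big(\frac1{r_{j-1}}-\frac1{r_j}\Big).
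\]
H\"older's inequality therefore yields
\[
\|G_j^2f\|_{(j-1)}\leq\nu(w^u)^{1/r_{j-1}-1/r_j}\,\|f\|_{(j)} .
\]
Iterate this from $\|1\|_{(t)}=Z_t^{1/3}$, and finish with $|\eta_s(f)|\leq Z_s^{-3/4}\|f\|_{(s)}$. We obtain
\[
|c_{s,t}|\leq Z_s^{5/4}Z_t^{-5/3}\nu(w^u)^{5/12}=\big\{\nu(w^u)Z_s^3/Z_t^4\big\}^{5/12},
\]
which is \eqref{eq:block}.

Now $E(W^2)=\nu(G_1^2\cK_1G_2^2\cdots\cK_{T-1}G_T^2)$. Substitute $\cK_jf=\epsilon\,\eta_j(f)+(1-\epsilon)\tilde\cK_jf$, working from right to left. The estimates above show that every function that appears is integrable. The expansion gives
\[
E\{(W/Z)^2\}=E\prod_{i=1}^mc_{s_{i-1},s_i}
\]
for a random partition of rate $\epsilon=g/30$, and (a) follows from \eqref{eq:block}.

(b) The function $\Lambda$ is continuous on $[0,4]$. Taylor's theorem at $\gamma_t$ gives
\[
3D_4(\eta_t\|\eta_s)=\Lambda(\gamma_t+3\ell)+3\Lambda(\gamma_t-\ell)-4\Lambda(\gamma_t)\leq6\sigma^2\ell^2 .
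\]
A block of $j$ steps thus contributes a factor at most $e^{\beta j^2}$ in (a), where $\beta=5\sigma^2/(2T^2)$. The hypothesis on $T$ means that $\beta T\leq\epsilon/10$.

For $n\leq T$, take a random partition of rate $\epsilon$ with $n$ in place of $T$, and let $j_1,\dots,j_m$ be its block lengths. Put
\[
y_i=e^{\beta j_i^2}-1,\qquad\phi_n=E\prod_i(1+y_i),\qquad\phi_0=1,\qquad\phi^*=\max_{n\leq T}\phi_n<\infty .
\]
We have $\prod_i(1+y_i)=1+\sum_iy_i\prod_{i'>i}(1+y_{i'})$. Given the first $i$ blocks, the remaining ones form a random partition of a shorter interval. Hence
\begin{equation}\label{eq:renewal}
\phi_n\leq1+\phi^*E\sum_iy_i .
\end{equation}
Since $j_i\leq T$, we have $y_i\leq\beta j_i^2e^{\epsilon j_i/10}$. If $j(k)$ denotes the length of the block containing step $k$, it follows that
\[
\sum_iy_i\leq\beta\sum_{k=1}^nj(k)e^{\epsilon j(k)/10}.
\]
Each $j(k)$ is stochastically dominated by $1+\zeta+\zeta'$, where $\zeta$ and $\zeta'$ are independent geometric variables on $\{0,1,\dots\}$ with success probability $\epsilon$. This variable equals $j$ with probability $j\epsilon^2(1-\epsilon)^{j-1}$. With $\rho=(1-\epsilon)e^{\epsilon/10}\leq1-9\epsilon/10$, we obtain
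\[
E\big\{j(k)e^{\epsilon j(k)/10}\big\}\leq\epsilon^2e^{\epsilon/10}\frac{1+\rho}{(1-\rho)^3}\leq\frac3\epsilon .
\]
Thus $E\sum_iy_i\leq\delta$, where $\delta=3\beta T/\epsilon=225\sigma^2/(gT)\leq3/10$. Maximising over $n$ in \eqref{eq:renewal} gives $\phi^*\leq1/(1-\delta)$. Finally,
\[
\var(W/Z)\leq\phi_T-1\leq\frac{10\,\delta}{7}\leq\frac{325\,\sigma^2}{gT},
\]
as required.
\end{proof}

\section*{Appendix 2: Non-monotone schemes for the balance heuristic}

Both examples use $T=2$, $\gamma_1=1/2$ and no resampling.

\begin{example}[Semi-geometric scheme]
This scheme replaces the path in \eqref{eq:bh} by
\[
w_t(n,x)=\frac{\tilde\pi(x)^{\gamma_t}}{N^{-1}\sum_mq_{L_m}(x)^{\gamma_t}}.
\]
Let $\tilde\pi=\pi$ be uniform on $\{1,2,3\}$, and take two equally likely proposals, $q_1=(\frac12,\frac13,\frac16)$ and $q_2=(\frac16,\frac13,\frac12)$. Then $\psi=\pi$, and Proposition \ref{prop:bh} gives $\var(\hZ_{BH})\leq3/N^2$.

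Let the kernel draw $x$ exactly from its intermediate target. The final weight of a particle is $w_1(X_0)w(X_1)/w_1(X_1)$, where $X_0$ and $X_1$ are independent given the labels. Almost surely, as $N\to\infty$, we have $w\to1$ and $w_1\to2\sqrt{\psi}/(\sqrt{q_1}+\sqrt{q_2})$. The last function equals $1$ at $x=2$ and exceeds $1$ at the other two points. The conditional variance of the weight therefore has a positive limit for either label. By Fatou's lemma, $\liminf_NN\var(\hZ)>0$, so $\var(\hZ)/\var(\hZ_{BH})$ grows at least linearly in $N$.
\end{example}

\begin{example}[Standard procedure]
Algorithm 1 of \citet{MAE} treats the whole sample as one particle. Take a single proposal $q$, $N=2$ and the purely-geometric scheme, and let $h=\tilde\pi/q$. Up to constants that cancel, the path on $\cX^2$ is
\[
w_t(x_1,x_2)=\{h(x_1)^{\gamma_t}+h(x_2)^{\gamma_t}\}/2,\qquad t=1,2.
\]
Let $\cX$ have three points, at which $h$ equals $0$, $1$ and $9/4$. Let $z$ be the pair with $h$-values $(1,1)$ and $z'$ the pair with $h$-values $(9/4,0)$. Then $w_1(z)=G_2(z)=1$, while $w_1(z')=3/4$ and $G_2(z')=3/2$.

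The second moment of the estimator is $Z_1\eta_1\{w_1\,\cK_1(G_2^2)\}$, and the identity kernel gives the balance heuristic. Consider instead the reversible kernel that exchanges a small $\eta_1$-mass $\delta$ between $z$ and $z'$ and otherwise does not move. It changes the second moment by
\[
Z_1\delta\,\{w_1(z)-w_1(z')\}\{G_2(z')^2-G_2(z)^2\}=\tfrac5{16}Z_1\delta>0 .
\]
The standard procedure can therefore have a larger variance than the balance heuristic.
\end{example}

\end{document}
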